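# Slowly Fading Errors Keep Self-Verifying Reflection at Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-verifying reasoner can recover from an accepted mistake because its later steps are rejected more often. The analysis of Yu et al. assumes that this signal keeps its strength forever, although their reasoners use short states that discard history. In this paper, we let the signal fade with the age of the mistake. For every non-increasing fading profile, we determine up to a constant factor how many model calls are needed to complete $n$ steps correctly. The answer is $n\max_{k\le n}\ln(2k)/I(k)$, where $I(k)$ is the information that a mistake leaves in the next $k$ states. The lower bound covers all adaptive searches, and a hierarchical trace-back search attains it. If the signal decays as $\text{age}^{-s}$, a linear budget suffices exactly when $s\le 1/2$. For $s>1/2$, the optimal accuracy jumps from $0$ to $1$ at the budget $n\ln n/I(\infty)$. In contrast, trace-back search of fixed width fails whenever the signal tends to zero, however slowly.

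## 1 Introduction

Yu et al. [1] study reflection through a minimal reasoner that proposes a step, verifies it, and retries or traces back after rejections. In their simplified task, an attempt is rejected with probability $\alpha$ on a correct state and with probability $f$ on an incorrect one. They prove that, for a sufficient width, reflective trace-back search (RTBS) beats plain retrying on long problems exactly when $f>\alpha$. The gap $f-\alpha$ is therefore what allows a reasoner to notice an earlier mistake.

A single number $f$ makes a mistake as visible a thousand steps later as it was at first. However, the same paper advocates reduced states, which keep only what later steps need. It also explains its experiments by how much of a mistake such states retain: a Sudoku board displays a conflict, whereas a multiplication state does not. Between these extremes are tasks in which the evidence gradually disappears.

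We therefore ask two questions: 1) how fast a mistake may fade if long reasoning is to remain reliable at a constant cost per step, and 2) what reliability costs when it fades faster. Our main findings are as follows: 1) One formula gives the order of the optimal budget for every fading profile. 2) Among power laws, the critical decay is $\text{age}^{-1/2}$, which still permits a linear budget. 3) For square-summable signals, the formula also gives the exact leading constant. 4) RTBS with a fixed width tolerates no fading to zero, even with an infinite budget.

## 2 Related works

**Cost of long reliable reasoning.** Voting on each step [2] or checking each step repeatedly [3] completes $n$ steps with $O(n\log n)$ calls. Zhao et al. [4] prove an $\Omega(n\log n)$ bound for sampling strategies that cannot revise a committed step, on tasks where mistakes give no later signal. They also analyze rollback with a perfect segment verifier. We treat the range between no later signal and a lasting one, and our lower bound allows arbitrary revision.

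**Backtracking with imperfect verifiers.** Our model extends that of [1], whose RTBS theorem concerns constant $f$ and an infinite budget. Rohatgi et al. [5] analyze a backtracking random walk guided by an approximate value function. Shalev-Shwartz and Shashua [6] and Wolf et al. [7] obtain efficient search when reflection can locate the earliest mistake with sufficient probability. In our setting, no such value function or locator is given, and the evidence may vanish with distance.

**Signals of limited range.** Emadi [8] studies how exponential signal decay limits the attribution of outcomes to early stages. Ben-Eliezer et al. [9] study when checks of bounded depth eliminate errors from a randomly growing tree. We instead optimize over all searches for a correct path, under an arbitrary monotone decay.

**Techniques.** Backtracking removes a logarithmic factor in noisy binary search [10], and hierarchies that repair rarer faults at larger scales go back to Gács [11]. Our upper bound combines these ideas with Le Cam's contiguity argument [12]. Our lower bound is a change of measure that weighs the evidence against a defect against the entropy of its position, as in Thouless's argument for one-dimensional magnets [13].

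## 3 Reflective reasoning with fading errors

### 3.1 Reasoning formulation

An *attempt* proposes one step from a state and verifies it. Following [1], let $\mu$ be the probability of proposing a correct step, and let $e_-$ and $e_+$ be the conditional rates of false rejection and false acceptance. All three lie in $(0,1)$. On a correct state, an attempt is rejected, accepted and correct, or accepted and *faulty*, with respective probabilities
$$\alpha=\mu e_-+(1-\mu)(1-e_+),\qquad \beta=\mu(1-e_-),\qquad \gamma=(1-\mu)e_+ .$$
Put $p=\gamma/(\beta+\gamma)$ and $q=1-p$.

A state is *positive* if no step leading to it is faulty. Otherwise, its *age* is $j$ if its most recent faulty step is the $j$-th from the end. A *fading profile* is a sequence
$$1>f_1\ge f_2\ge\cdots\ge\alpha,\qquad f_1>\alpha,$$
and we write $\Delta_j=f_j-\alpha$. Each attempt uses fresh randomness:

- It is rejected with probability $\alpha$ on a positive state, and with probability $f_j$ on a state of age $j$.
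- If accepted, it creates a new child state, and the step is faulty with probability $p$.

The constant profile $f_j=f$ is the simplified task of [1]. We exclude $f_1=\alpha$, since the verdicts are then independent of the faults.

A *controller* starts from a positive root and knows all parameters. It may make each attempt at any state created so far, and it observes only the verdicts. After at most $T$ attempts, it outputs a state at depth $n$ or fails. Let $\rho^*(n,T)$ be the best achievable probability that the output is positive.

In [1], no attempt can be made from a final answer. On a query of scale $n+1$, the last step thus costs a factor $q$ in accuracy under any controller, and we leave that step out.

### 3.2 The framework of hierarchical trace-back search

Our controller, *hierarchical trace-back search* (HTBS), has an integer parameter $c$. It inspects a state in two ways, both of which ignore the children that they create.

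- An *audit* of length $h$ makes $h$ attempts. It passes if the fraction rejected is at most $\alpha+\Delta_1/2$.
- A *survey* makes $c$ attempts and records the verdicts for later use.

A *level-$l$ call* starts from a state and either fails or returns a *block* of $2^l$ consecutive steps. Position $x$ refers to the $x$-th step and to the state it produces. The starting state has position $0$.

**Level 0.** The call runs at most $c$ rounds. Each round makes one attempt at the starting state and gives the child, if there is one, an audit of length $c$. The first child to pass is surveyed and returned. If none passes, the call fails.

**Level $l\ge1$.** Let $w_l=\lceil2^{l/2}\rceil$. The call makes at most two *tries* from its starting state. It returns the block of the first try that passes, and fails if neither does. A try proceeds as follows.

1. Run two level-$(l-1)$ calls, the second from the endpoint of the first. If either fails, the try fails. Otherwise, the try is *complete*.
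2. Give each of the last $w_l$ positions an audit of length $cl$.
3. Apply the likelihood test below to every other position. The try passes if all audits and tests pass.

**The likelihood test.** The *transcript* of a call is its whole sequence of verdicts. Let $Q^j_a(z)$ be the probability that a level-$j$ call from a state of age $a$ has transcript $z$ and returns a block with no faulty step. Define $Q^j_+$ likewise for a positive start.

In a complete try, each dyadic interval $J=\{i2^j+1,\dots,(i+1)2^j\}$ of level $j=j(J)<l$ was supplied by one retained call. Let $z_J$ be its transcript. For a position $x$, partition $\{x+1,\dots,2^l\}$ into maximal dyadic intervals $J$, of which there is at most one per level. Let $y$ be the survey of position $x$, and let $\mathrm{Ber}_r^c$ be the law of $c$ independent verdicts with rejection rate $r$. Put
$$\ell_x^+=\mathrm{Ber}^c_\alpha(y)\prod_JQ_+^{j(J)}(z_J),\qquad \ell_x^-=\mathrm{Ber}^c_{f_1}(y)\prod_JQ^{j(J)}_{\min J-x}(z_J).\tag{1}$$
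The test passes if $\ell^+_x>\ell^-_x$. It compares "there is no fault" with "the last fault is at $x$", and it makes no new attempts.

## 4 Theoretical results

Let $D(r\Vert r')$ be the Kullback–Leibler divergence between Bernoulli laws, in nats. Define
$$I(k)=\sum_{j=1}^kD(\alpha\Vert f_j),\qquad \Lambda(n)=\max_{1\le k\le n}\frac{\ln(2k)}{I(k)} .$$
Up to constant factors, $I(k)$ equals $\sum_{j\le k}\Delta_j^2$.

**Theorem 1.** *For every fading profile, there are constants $0<C_1<C_2$ such that, as $n\to\infty$,*
$$\rho^*\big(n,\,C_1n\Lambda(n)\big)\to0\qquad\text{and}\qquad\rho^*\big(n,\,C_2n\Lambda(n)\big)\to1 .$$
*Furthermore:*

- *If $\Lambda(n)\to\infty$, then every $C_1<1$ is valid.*
- *If $I(\infty)<\infty$, then every $C_2>1$ is also valid, and $\Lambda(n)\sim\ln n/I(\infty)$.*

**How fast may an error fade?** By Theorem 1, *a linear budget suffices if and only if $\liminf_{k}I(k)/\ln k>0$*. Otherwise, every controller with a linear budget has vanishing accuracy. Representative profiles are listed below.

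| Signal $\Delta_j$, up to constants | Optimal budget |
|---|---|
| $j^{-s}$ with $0\le s\le 1/2$ | $\Theta(n)$ |
| $j^{-1/2}(\ln 2j)^{-r}$ with $0<r<1/2$ | $\Theta(n(\ln n)^{2r})$ |
| $(j\ln 2j)^{-1/2}$ | $\Theta(n\ln n/\ln\ln n)$ |
| $j^{-s}$ with $s>1/2$, or any faster decay | $(1+o(1))\,n\ln n/I(\infty)$ |

**Why does every scale matter?** Intuitively, with $c$ attempts per state, a fault stays unnoticed for $k$ steps with probability about $e^{-cI(k)}$. A stretch of $k$ steps offers $k$ places for such a fault, so we need $cI(k)\gtrsim\ln k$. If this fails at one scale, most stretches of that length contain a fault. Evidence from larger distances then arrives too late to save the work.

**What makes the critical case delicate?** When $\Delta_j\asymp j^{-1/2}$, each doubling of the age adds only a constant to $I$. HTBS achieves a constant cost per step by using the same surveys at all levels. However, lower levels have already selected blocks according to these surveys, and recent faults disturb the verdicts far more than an old fault does. The main step of our proof, Lemma 3, shows that the faint signal survives both effects.

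**Is a fixed width enough?** For constant $f$, Yu et al. identify a range of widths in which the accuracy of RTBS does not decay exponentially. Once the signal fades to zero, no width is reliable.

**Proposition 1 (RTBS under fading).** *If $f_j\to\alpha$, then for every fixed width $m$, the accuracy of RTBS tends to $0$ as $n\to\infty$, even with an infinite budget.*

Theorem 1 is derived in Appendices A.1–A.4, and Proposition 1 in Appendix A.5.

## 5 Conclusion and Discussion

We have determined how the cost of reliable reflection depends on how long mistakes remain visible. A constant cost per step does not require a permanent signal. It requires the accumulated information about a mistake to grow at least logarithmically with its age. Reduced states that forget mistakes geometrically therefore incur a logarithmic overhead under every search strategy.

**Limitations and future work.** Our results are theoretical, and they inherit the independent attempts and homogeneous rates of [1]. We count only attempts. HTBS needs to know the profile, its likelihoods may be expensive to compute, and the constants in its analysis are very large. We prove the exact leading constant only when $I(\infty)<\infty$, and leave open whether every $C_2>1$ is valid whenever $\Lambda(n)\to\infty$. Non-monotone profiles, in which a mistake becomes visible after a delay, also remain open.

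## References

[1] Z. Yu, W. Xia, X. Yan, B. Xu, H. Zhang, Y. Du, J. Wang. Self-verifying reflection helps transformers with CoT reasoning. NeurIPS 2025. arXiv:2510.12157.

[2] E. Meyerson et al. Solving a million-step LLM task with zero errors. arXiv:2511.09030, 2025.

[3] D. Liu et al. When can LLM reasoning reliably reuse intermediate results? arXiv:2610.27662, 2026.

[4] Z. Zhao, X. Guo, J. Zhang, Y. Zhang, Y. Chen. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488, 2026.

[5] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[6] S. Shalev-Shwartz, A. Shashua. From reasoning to super-intelligence: A search-theoretic perspective. arXiv:2507.15865, 2025.

[7] Y. Wolf, N. Wies, A. Shashua. When does in-context search help? A sampling-complexity theory of reflection-driven reasoning. arXiv:2607.06720, 2026.

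[8] S. M. Emadi. The critical horizon: Inspection design principles for multi-stage operations and deep reasoning. arXiv:2602.09394, 2026.

[9] O. Ben-Eliezer, D. Mikulincer, E. Mossel, M. Sudan. Is this correct? Let's check! arXiv:2211.12301, 2022.

[10] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput. 23, 1994.

[11] P. Gács. Reliable computation with cellular automata. J. Comput. Syst. Sci. 32, 1986.

[12] L. Le Cam. Locally asymptotically normal families of distributions. Univ. California Publ. Statist. 3, 1960.

[13] D. J. Thouless. Long-range order in one-dimensional Ising systems. Phys. Rev. 187, 1969.

## Appendix A: Theory

### A.1 Derivation of Theorem 1

The theorem follows from three propositions.

**Proposition 2 (Necessary budget).** *If $\Lambda(n)\to\infty$ and $0<\varepsilon<1$, then $\rho^*(n,(1-\varepsilon)n\Lambda(n))\to0$.*

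**Proposition 3 (Sufficient budget).** *There is a constant $C_2$, depending only on $\alpha$, $p$ and $f_1$, such that $\rho^*(n,C_2n\Lambda(n))\to1$.*

**Proposition 4 (Fast fading).** *If $I(\infty)<\infty$ and $C_2>1$, then $\rho^*(n,C_2\,n\ln n/I(\infty))\to1$.*

Indeed, $\Lambda$ is non-decreasing. If it is bounded, choose $C_1$ with $C_1\sup_n\Lambda(n)<1$, so that the budget cannot reach depth $n$. Otherwise, Proposition 2 applies. Finally, if $I(\infty)<\infty$, then for every $w$ we have
$$\ln(2n)/I(\infty)\le\Lambda(n)\le\max\{\Lambda(w),\ \ln(2n)/I(w)\},$$
which gives $\Lambda(n)\sim\ln n/I(\infty)$.

### A.2 Proof of Proposition 2

We show that a small budget cannot exclude all the ways of planting sparse faults on the output path.

**Setup.** We may assume that the controller is deterministic and makes exactly $T=\lfloor(1-\varepsilon)n\Lambda(n)\rfloor$ attempts. Draw independent $\mathrm{Bernoulli}(p)$ bits $\xi_1,\dots,\xi_T$ in advance, where $\xi_t$ decides whether attempt $t$ is faulty if accepted. The verdict sequence $y$ determines the tree and the output.

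For $S\subseteq\{1,\dots,T\}$, let $\xi^S$ be $\xi$ with the bits in $S$ set to $1$. Given the earlier verdicts, let $r_t$ and $r_t^S$ be the rejection rates of attempt $t$ under $\xi$ and $\xi^S$. Define
$$L_S=\frac{P(y\mid\xi^S)}{P(y\mid\xi)},\qquad R_S=\sum_{t=1}^TD(r_t\Vert r_t^S).$$

Let $k_*$ attain the maximum in $\Lambda(n)$. Since $\Lambda(n)\le\ln(2k_*)/I(1)$, we have $k_*\to\infty$. Put $k=\lfloor k_*/\ln k_*\rfloor$ and $B=\lfloor n/k\rfloor$. Then $B\to\infty$ and $Bk\sim n$.

Cut the first $Bk$ steps of the output path into $B$ consecutive groups of $k$ steps, and identify each step with the time at which it was created. Let $\mathcal F$ be the family of the $k^B$ sets that contain exactly one step from each group. We write $\langle\cdot\rangle$ for the average over $S\in\mathcal F$.

**Success requires small likelihood ratios.** On successful pairs $(\xi,y)$, the map $(\xi,y,S)\mapsto(\xi^S,y)$ with $S\in\mathcal F$ is injective, because $S$ is the set of faults of $\xi^S$ on the output path. Since $P(\xi^S,y)=P(\xi,y)(p/q)^BL_S$, it follows that
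$$\mathbb E\Big[\mathbf 1_{\text{success}}\sum_{S\in\mathcal F}L_S\Big]\le(q/p)^B .$$
By the inequalities of Markov and Jensen, outside an event of probability at most $e^{-B}$, success implies
$$\langle-\ln L_S\rangle\ge B\ln\frac{pk}{eq}.\tag{2}$$

**Choosing the path adaptively gains little.** Let $b=1/\min\{\alpha,1-f_1\}$ and $\theta=4\varepsilon/b^2$. For $r,r'\in[\alpha,f_1]$, let $X$ be the log-likelihood ratio of rate $r$ to rate $r'$ for one verdict. Then $|X|\le b|r-r'|$. Hoeffding's lemma and Pinsker's inequality give
$$\ln\mathbb E_r e^{\theta X}\le\theta D(r\Vert r')+\tfrac12\theta^2b^2(r-r')^2\le\theta(1+\varepsilon)D(r\Vert r').$$
Hence $W_S=L_S^{-\theta}e^{-\theta(1+\varepsilon)R_S}$ has expectation at most $1$ for each fixed $S$.

There are at most $(eT/B)^B$ sets of $B$ times. Outside an event of probability at most $e^{-B}$, the sum of $W_S$ over all of them is therefore at most $(e^2T/B)^B$. These sets include $\mathcal F$, whichever path is output. Jensen's inequality then yields
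$$\langle-\ln L_S\rangle\le(1+\varepsilon)\langle R_S\rangle+\frac B\theta\ln\frac{e^2T}{Bk}.\tag{3}$$

**Each attempt carries little information.** Assume success, and consider an attempt at a state whose history shares exactly $d$ steps with the output path.

If that history contains a fault, the fault comes after those $d$ steps. Planting $S\in\mathcal F$ then leaves the age unchanged.

Otherwise, $r_t=\alpha$, and planting changes the rate only if some planted step has depth at most $d$. Let $x$ be the largest such depth, and let $j=d-x+1$. Then $j\le2k$, and the new age is at least $j$, so $D(r_t\Vert r^S_t)\le D(\alpha\Vert f_j)$. Each value of $j$ occurs for at most a fraction $1/k$ of $\mathcal F$. Summing over the attempts gives
$$\langle R_S\rangle\le T\,I(2k)/k.\tag{4}$$

**Conclusion.** For large $n$, we have $2k\le k_*$. Equations (2)–(4) together imply
$$\ln\frac{pk}{eq}\le(1+\varepsilon)\frac{T}{Bk}I(k_*)+\frac1\theta\ln\frac{e^2T}{Bk}\le(1-\varepsilon^2+o(1))\ln k_*+O(\ln\ln k_*).$$
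The left side is $(1-o(1))\ln k_*$, so this is impossible for large $n$. The success probability is thus at most $2e^{-B}\to0$. ∎

### A.3 Proof of Proposition 3

Let $V(k)=\sum_{j\le k}\Delta_j^2$. Bounding $D$ by the $\chi^2$-divergence gives $V(k)\ge\alpha(1-f_1)I(k)$. For a large constant $C$, set $c=\lceil C\Lambda(n)/(\alpha(1-f_1))\rceil$. Then
$$cV(k)\ge C\ln(2k)\qquad\text{for all }k\le n.\tag{5}$$
In particular, $c\ge C\ln2$, and $c=O(\Lambda(n))=O(\ln n)$. We first fix
$$K_0=3/\beta+18,\qquad K=2\cdot10^7K_0,$$
and then take $C$ large in terms of $\alpha$, $p$ and $f_1$ only.

By Hoeffding's inequality, an audit of length $h$ fails on a positive state, or passes on a state of age $1$, with probability at most $e^{-h\Delta_1^2/2}$.

Put $s_l=c2^l$. The largest possible number $N_l$ of attempts in a level-$l$ call satisfies $N_0\le3c^2$ and $N_l\le4N_{l-1}+2cl2^l$. From any start, we therefore have
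$$N_l\le4^l(3c^2+4c)\le4s_l^2.\tag{6}$$

A block is *clean* if none of its steps is faulty. A call of level $l\ge1$ is *regular* if its first try is complete, clean, and passes. We prove the following statement by induction, for all $l$ with $2^l\le n$.

> $(\mathrm H_l)$ From a positive start, a level-$l$ call returns a clean block with probability at least $1-s_l^{-20}$. If $l\ge1$, it is regular with probability at least $1-s_l^{-19}$.

At level $0$, each round ends with a correct child that passes with probability at least $\beta/2$. The call thus fails or returns a fault with probability at most $(1-\beta/2)^c+ce^{-c\Delta_1^2/2}$. This is at most $c^{-20}$ for every large $c$, which proves $(\mathrm H_0)$.

#### A.3.1 Two estimates from a positive start

Consider a level-$j$ call and weights $1\ge\delta_0\ge\dots\ge\delta_{2^j}\ge0$. Write $\|\delta\|^2=\sum_{i=1}^{2^j}\delta_i^2$. Let $i(t)$ be the position of the state at which attempt $t$ is made. A state is *spoiled* if some step between the starting state and it is faulty. Define
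$$U=\sum_{t}\delta_{i(t)}^2,\qquad A=\sum_{\substack{t\text{ in a survey of}\\ \text{a spoiled state}}}\delta_{i(t)}\,\Delta_{\mathrm{age}(t)},$$
where $\mathrm{age}(t)$ is the age of the surveyed state. Both sums include the attempts of discarded tries. The subscript $+$ denotes a positive start.

**Lemma 1.** *Assume $(\mathrm H_0),\dots,(\mathrm H_j)$. Then $\mathbb E_+U\le K_0d$, where $d=\sum_{i=1}^{2^j}(\delta_{i-1}^2+c\delta_i^2)$.*

*Proof.* At level $0$, the expected number of rounds is at most $2/\beta$. Each round contributes at most $d$, and so does the survey. Hence $\mathbb E_+U\le3d/\beta$.

At level $j\ge1$, a regular call consists of two sub-calls from positive starts, followed by the audits. The values of $d$ for the two sub-calls add up to $d$. Since the weights are non-increasing, the audits contribute at most $cj\,w_j2^{-j}\|\delta\|^2\le jw_j2^{-j}d$. By (6), irregular calls contribute at most $4s_j^{-17}d$ to the expectation.

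Thus level $j$ raises the bound on $\mathbb E_+U/d$ by at most $2j2^{-j/2}+4s_j^{-17}$. These increments sum to less than $18$. ∎

**Lemma 2.** *Assume $(\mathrm H_0),\dots,(\mathrm H_j)$. Then $\mathrm{Var}_+A\le\|\delta\|^2$.*

*Proof.* We bound the standard deviation by $\tau_j\|\delta\|$. At level $0$, we have $0\le A\le c\delta_1$, and $A\neq0$ with probability at most $c^{-20}$. So $\tau_0=c^{-9}$ suffices.

At level $j\ge1$, let $A'$ be the contribution of the first sub-call. If that sub-call returns a clean block, let $A''$ be the contribution of the second. Otherwise, let $A''$ come from an independent level-$(j-1)$ call with a positive start and the weights of the second half. Then $A'$ and $A''$ are independent, so $\mathrm{Var}(A'+A'')\le\tau_{j-1}^2\|\delta\|^2$.

The difference $A-A'-A''$ vanishes on regular calls, and its absolute value is at most $4s_j^2\|\delta\|$ by (6). Hence $\tau_j=\tau_{j-1}+4s_j^{-7}$ suffices. For large $c$, all $\tau_j$ are at most $1$. ∎

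#### A.3.2 Faint signals survive the search

For a starting age $a\ge1$, define the *evidence* and the *overlap* of a level-$j$ call by
$$E(j,a)=c\sum_{i=1}^{2^j}\Delta_{a+i}^2,\qquad H(j,a)=\sum_z\sqrt{Q_+^j(z)\,Q_a^j(z)}\le1 .$$
By Cauchy–Schwarz, merging transcripts can only increase the sum defining $H$. We use this twice.

At level $0$, keep only the survey. Two Bernoulli laws whose rates differ by $\Delta$ have overlap at most $\sqrt{1-\Delta^2}\le e^{-\Delta^2/2}$.

At level $j\ge1$, keep only the transcripts of the two retained sub-calls. Since there are at most two tries, each merged measure is at most twice the product of the measures of the sub-calls. These two observations give
$$H(0,a)\le e^{-E(0,a)/2},\qquad H(j,a)\le2\,H(j-1,a)\,H(j-1,a+2^{j-1}).\tag{7}$$
The factor $2$ overwhelms a faint signal if (7) is iterated down to level $0$. The next lemma allows us to stop earlier.

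**Lemma 3.** *Assume $(\mathrm H_0),\dots,(\mathrm H_j)$. If $K\le E(j,a)\le2K$, then $H(j,a)\le1/6$.*

*Proof.* Take $\delta_i=\Delta_{a+i}$ and $E=E(j,a)=c\|\delta\|^2$. Let $P_+$ and $P_a$ be the laws of the verdicts and faults of the call from the two starts. Let $Z_t$ indicate that attempt $t$ is rejected, and let $r_t$ be its rejection rate under the law in question. Summing over all survey attempts, define
$$G=\sum_t\delta_{i(t)}(Z_t-\alpha),\qquad M=\sum_t\delta_{i(t)}(Z_t-r_t).$$

A spoiled state has the same age under both starts. An unspoiled state at position $i$ has rate $\alpha$ under $P_+$ and rate $\alpha+\delta_i$ under $P_a$. Every state of a returned block has been surveyed. Therefore,
$$G=M+A\ \text{ under }P_+,\qquad G\ge M+A+E\ \text{ under }P_a\text{ if a clean block is returned.}\tag{8}$$

Put $u=3000K_0E$ and $\bar A=\mathbb E_+A$. We need three estimates.

First, $d\le1+E/c+E\le3E$ in Lemma 1. Markov's inequality gives $P_+(U>u)\le10^{-3}$.

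Second, stop the call just before any attempt that would raise $U$ above $u$. Under either law, the stopped $M$ is a martingale with variance at most $u/4$. Hence the event $\{U\le u,\ |M|\ge E/4\}$ has probability at most $4u/E^2\le10^{-3}$ under either law.

Third, Lemma 2 and Chebyshev's inequality give $P_+(|A-\bar A|\ge E/4)\le16/(cE)\le1/c$. We transfer this bound to $P_a$. Let $L=dP_a/dP_+$ on the stopped history, and let $\chi=1/(\alpha(1-\alpha))$. Each attempt multiplies $L$ by a factor whose conditional second moment under $P_+$ is at most $1+\chi\delta_{i(t)}^2$. Hence $\mathbb E_+L^2\le e^{\chi u}$, and Cauchy–Schwarz gives
$$P_a\big(U\le u,\ |A-\bar A|\ge E/4\big)\le\sqrt{e^{\chi u}/c}.$$
Since $u\le6000K_0K$, this bound and $1/c$ are both at most $10^{-3}$ when $C$ is large.

Now consider the event $\mathcal E=\{U>u\}\cup\{G\ge\bar A+E/2\}$, which depends only on the transcript. By (8) and the three estimates, $Q_+^j(\mathcal E)\le0.003$ and $Q^j_a(\mathcal E^{\mathsf c})\le0.002$. Applying Cauchy–Schwarz on $\mathcal E$ and on its complement gives $H(j,a)\le\sqrt{0.003}+\sqrt{0.002}<1/6$. ∎

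#### A.3.3 The induction step

**Lemma 4.** *Assume $(\mathrm H_0),\dots,(\mathrm H_{l-1})$, and let $x\le2^l-w_l$. Summing over all values of the data in (1),*
$$\sum\sqrt{\ell_x^+\ell_x^-}\le16^l\exp\!\big(-cV(w_l)/(2K)\big).$$

*Proof.* For a dyadic interval $J$ to the right of $x$, write $E(J)$ and $H(J)$ for the evidence and overlap at level $j(J)$ and age $\min J-x$. The sum factorizes, and it is at most $e^{-c\Delta_1^2/2}\prod_JH(J)$.

Repeatedly halve every interval that has evidence above $2K$ and is not a singleton. Call the final intervals *pieces*. Evidence is additive under halving, and there are fewer halvings than pieces. By (7), $\prod_JH(J)$ is at most the product of $2H$ over the pieces. There are three kinds of pieces.

- If $E>2K$, the piece is a singleton, and $2H\le2e^{-E/2}\le e^{-E/(2K)}$.
- If $K\le E\le2K$, Lemma 3 gives $2H\le1/3\le e^{-E/(2K)}$.
- If $E<K$, then $2H\le2\le4e^{-E/(2K)}$.

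Each level has at most two pieces of the third kind. At most one is an original interval. Any other is the right half of an interval whose left half has evidence above $K$. This happens at most once per level, because the evidence of equally long intervals is non-increasing from left to right.

The factors $4$ thus multiply to at most $16^l$. Finally, $c\Delta_1^2$ and the evidence of the pieces add up to $cV(2^l-x+1)\ge cV(w_l)$. ∎

Consider a level-$l$ try from a positive start, and fix values of the data in (1). We claim that
$$P(\text{complete, clean, these data})\le2^l\ell_x^+,\qquad P(\text{complete, last fault at }x\text{, these data})\le2^l\ell^-_x.\tag{9}$$

To see this, use induction on the level of the retained call that contains $x$, allowing an arbitrary start for the second inequality. At level $0$, the survey is drawn after the child is selected, which gives the first factor in (1). At a higher level, consider one try.

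- If $x$ lies in its second half, condition on the first half and apply the induction hypothesis.
- If $x$ lies in its first half, the second half $J$ must be clean. Its start is positive in the first case and has age $\min J-x$ in the second. It therefore contributes exactly the corresponding factor of (1).

Summing over the two tries costs a factor $2$ per level. This proves (9).

By (9), each of the two possible errors of the test at $x$ has probability at most $2^l\sum\min\{\ell_x^+,\ell_x^-\}\le2^l\sum\sqrt{\ell^+_x\ell^-_x}$. A last fault among the final $w_l$ positions can pass only if its audit errs. Consequently, the two events "the try passes with a fault" and "the try is complete and clean but does not pass" each have probability at most
$$64^l\exp\!\big(-cV(w_l)/(2K)\big)+w_le^{-cl\Delta_1^2/2}.\tag{10}$$
We have $cV(w_l)\ge c\Delta_1^2$, and (5) gives $cV(w_l)\ge\frac12Cl\ln2$. Averaging these bounds shows that, for large $C$, expression (10) is at most $s_l^{-21}$ at every level $l\ge1$.

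By $(\mathrm H_{l-1})$, a try is therefore complete, clean and passing except with probability $2s_{l-1}^{-20}+s_l^{-21}\le s_l^{-19}$. The call fails with probability at most $s_l^{-38}$, and it returns a fault with probability at most $2s_l^{-21}$. The sum is at most $s_l^{-20}$, which proves $(\mathrm H_l)$.

#### A.3.4 Reaching depth $n$

Let $l=\lfloor0.1\log_2n\rfloor$, so that $s_l\ge n^{0.1}$. Run $\lfloor n/2^l\rfloor$ consecutive level-$l$ calls. Complete the remaining steps, fewer than $n^{0.1}$, by level-$0$ calls with $\lceil n^{0.1}\rceil$ in place of $c$. These last calls use $O(n^{0.3})$ attempts in total.

From a positive start, each call returns a clean block except with probability $n^{-2}$. The output is thus positive with probability at least $1-1/n$.

Until the first unsuccessful call, the costs of the level-$l$ calls can be coupled with independent copies of the cost from a positive start. Lemma 1 with all weights equal to $1$ bounds the mean of their sum by $2K_0cn$. By (6), its variance is at most $16c^4n^{1.4}=o(n^2)$. Chebyshev's inequality shows that $3K_0cn=O(n\Lambda(n))$ attempts suffice with probability tending to $1$. ∎

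### A.4 Proof of Proposition 4

Fix $\varepsilon\in(0,1)$ and an integer $w\ge1$. Put $k=\lceil(\ln n)^{1/3}\rceil$ and $h=\lceil(1+2\varepsilon)\ln n/I(w)\rceil$. From the current state, the controller repeats the following try.

1. Build $k$ steps by level-$0$ calls with $k$ in place of $c$. Discard the try if a call fails.
2. Make $h$ fresh attempts at each new state. For $x\le k-w$, let $X_x$ be the log-likelihood ratio of these verdicts at positions $x,\dots,x+w-1$, with rate $\alpha$ in the numerator and rates $f_1,\dots,f_w$ in the denominator.
3. Give each of the last $w$ positions an audit of length $\lceil4\ln n/\Delta_1^2\rceil$.
4. Keep the block and move to its endpoint if all audits pass and all $X_x\ge(1+\varepsilon)\ln n$. Otherwise, discard it.

A try uses at most $kh+O(\ln n)=(1+o(1))kh$ attempts. We allow $\lceil(1+\varepsilon)n/k\rceil$ tries and stop once $\lfloor n/k\rfloor$ blocks are kept. The remaining steps are completed as in Appendix A.3.4.

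If the last fault of a block is at $x\le k-w$, then $\mathbb Ee^{X_x}=1$, so the block is kept with probability at most $n^{-1-\varepsilon}$. If the last fault is later, its audit passes with probability at most $n^{-2}$. The probability of ever keeping a faulty block is thus $O(n^{-\varepsilon})$.

From a positive start, step 1 gives a clean block with probability at least $1-k^{-19}$. In that case, each $X_x$ has mean $hI(w)\ge(1+2\varepsilon)\ln n$ and variance $O(\ln n)$. By Chebyshev's inequality and a union bound, the try is discarded with probability at most $k^{-19}+O(k/\ln n)+wn^{-2}=o(1)$. By Markov's inequality, fewer than $\varepsilon n/k$ such tries are discarded with probability tending to $1$.

The controller therefore succeeds with probability tending to $1$, using at most
$$(1+\varepsilon)(1+2\varepsilon+o(1))\,\frac{n\ln n}{I(w)}$$
attempts. Taking $\varepsilon$ small and $w$ large proves the proposition. ∎

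### A.5 Proof of Proposition 1

Give every state $m$ attempts, and consider the resulting random tree of accepted steps. RTBS with width $m$ returns the first state at depth $n$ in depth-first order [1].

If $m\beta\le1$, the positive states form a Galton–Watson tree with offspring law $\mathrm{Bin}(m,\beta)$. This tree is almost surely finite, so the accuracy tends to $0$.

Suppose that $m\beta>1$. Since $f_j\to\alpha$, we have $mq(1-f_j)>1$ for some $j$. A state of age $1$ has a descendant of age $j$ with positive probability. Below that descendant, the non-faulty steps dominate a supercritical Galton–Watson tree. Hence a state of age $1$ has an infinite subtree with some probability $\sigma>0$.

Let $\tilde\rho_n$ be the accuracy of RTBS, and let $\sigma_n$ be the probability that it reaches depth $n$ from a positive root. One attempt at the root leads to an output with probability at least $\beta\sigma_{n-1}+\gamma\sigma$. It leads to a positive output with probability $\beta\tilde\rho_{n-1}$. The attempts are independent, and RTBS uses the first that leads to an output. Therefore,
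$$\frac{\tilde\rho_n}{\sigma_n}\le\frac{\beta\tilde\rho_{n-1}}{\beta\sigma_{n-1}+\gamma\sigma}\le\frac{\beta}{\beta+\gamma\sigma}\cdot\frac{\tilde\rho_{n-1}}{\sigma_{n-1}} .$$
Since $\tilde\rho_0=\sigma_0=1$, we obtain $\tilde\rho_n\le\big(\beta/(\beta+\gamma\sigma)\big)^n\to0$. ∎
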